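# Faces and Sections of Capacity Regions of Degraded Interference Channels Are Universal

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **The sum-rate capacity of a finite-alphabet Interference Channel (IC) with degraded receivers has a single-letter formula. We ask which convex sets occur in the rest of its capacity region. Call a nonempty compact convex set a $\Pi_2$ set if its support function is an infimum of suprema of a computable array. We prove that a nonempty subset of $\mathbb R_+^k$ is the rate region left to $k$ users of a deterministic degraded $(k+2)$-user IC, with the other two held at suitable integer rates, if and only if it is a downward closed $\Pi_2$ set. Next, fix positive rational weights that favor the weakest receiver over its neighbor. Up to translation, the optimal faces of degraded ICs with rational transition probabilities are exactly the $\Pi_2$ sets orthogonal to the weights. In particular, one fixed three-user degraded IC has no finite-letter capacity formula with finite auxiliary alphabets, and deciding which rational rates it supports is strictly harder than the halting problem.**

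## I. INTRODUCTION

In an interference channel, several pairs of users share one medium. Its capacity region is known in general only through the limiting expression of Ahlswede [1]. A natural way to seek a usable description is to assume that the receivers are ordered from strongest to weakest. For broadcast channels, degradedness of the receivers settles the whole capacity region.

For ICs, the same assumption has given less. The two-user degraded region is known for additive channels [2] and for a larger class [3]. The Han–Kobayashi scheme can be suboptimal even when one link is clean [4]. With many users, the sum-rate capacity of degraded ICs was found in [5], [6]. Farsani and Khandani [7] extended this to chains of less noisy receivers by repeated use of the Csiszár–Körner identity. Their formula gives one supporting hyperplane of the capacity region.

Negative results are known for networks without such an order. Network coding regions need not be polyhedral [8], and network coding is undecidable [9]. Wydaeghe [10] showed that the sum capacities of Gaussian ICs with rational gains and unit powers are exactly the nonnegative lower semicomputable numbers. As reported in [10, Sec. 1], Peng ruled out uniform approximation of the sum capacity of discrete one-sided ICs, and Gray and Etz realized all such numbers in multicast networks with two senders. It is also reported there that a single deterministic two-user IC can have a noncomputable sum capacity. These results on sum capacities have no counterpart for degraded ICs, whose sum capacity is computable.

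This paper solves an inverse problem for sets of rates. We determine exactly which convex sets are sections of capacity regions of degraded ICs, and which are faces when the weakest receiver has more weight than its neighbor. In both cases the answer is the same as for arbitrary finite ICs with rational transition probabilities. Beyond convexity, compactness and, for sections, downward closure, the only restriction is the logical form of Ahlswede's expression. For instance, a three-user degraded IC can have a disk as a face. Among the sum-rate optimal tuples of a deterministic degraded IC, those that are best for the weakest user can form any $\Pi_2$ set of the appropriate dimension.

The main new tool is a rigidity lemma. It shows that every asymptotically optimal code for certain degraded channels arranges the channel uses into a fixed graph. The channel can then impose local rules on that graph. We design rules that run a Turing machine, as in tiling constructions [11], and that call the subgroup tests of Bowen, Chapman, Lubotzky and Vidick [12], [13] infinitely often. The form of the result is modeled on the characterization of tiling entropies by Hochman and Meyerovitch [14]. The rigidity proof uses an entropic Brascamp–Lieb inequality, in the sense of [15], and combines an area argument with an influence inequality, as was done for erasure codes in [16].

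Section II states the definitions and three lemmas. Section III proves the capacity theorems. The two new lemmas are proved in the appendices.

## II. PRELIMINARIES

Logarithms are binary, $[n]=\{1,\dots,n\}$, and vectors are compared coordinatewise. A $K$-user IC has finite alphabets and transition law $\mathbb P(y_1,\dots,y_K|x_1,\dots,x_K)$. It is *rational* if this law is rational, and *degraded* if

$$(X_1,\dots,X_K)\to Y_1\to\cdots\to Y_K$$

is a cascade of channels. Degraded ICs satisfy the hypotheses of [7, Th. 2]. The capacity region under vanishing average error is denoted by $\mathcal C$.

For a compact convex set $F$, put $h_F(u)=\max_{z\in F}u\cdot z$. The *$\mu$-face* of $\mathcal C$ is $\{R\in\mathcal C:\mu\cdot R=h_{\mathcal C}(\mu)\}$. A *section* of $\mathcal C$ is a nonempty set $\{R':(R',r)\in\mathcal C\}$, where $r$ fixes the rates of some users.

***Definition 1.*** *A nonempty compact convex set $F\subset\mathbb R^k$ is a $\Pi_2$ set if there is a computable $g:\mathbb Q^k\times\mathbb N^2\to\mathbb Q$ with*

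$$h_F(u)=\inf_i\sup_j g(u,i,j)\qquad\text{for all }u\in\mathbb Q^k. \tag{1}$$

This class is closed under rational affine maps. It contains every set with a computable support function.

Let $S$ be a nonempty finite set of generators. An *action* on $[n]$ assigns a permutation $\sigma_g$ to each $g\in S$. It extends to words of the free group by $\sigma_{ww'}=\sigma_w\sigma_{w'}$.

***Definition 2.*** *A test consists of $S$, a finite set $W$ of non-identity words, and a family $\mathcal P$ of subsets of $W$. A point $t$ of an action passes if its pattern $P(t)=\{w\in W:\sigma_wt=t\}$ lies in $\mathcal P$. A sequence of actions is almost perfect if the fraction of failing points tends to zero. The test is balanced if all members of $\mathcal P$ have the same size.*

For $\lambda:\mathcal P\to\mathbb R^k$, let $\mathcal L(\lambda)$ be the set of limits of $\frac1n\sum_{t\text{ passes}}\lambda(P(t))$ along almost perfect sequences.

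***Lemma 1*** ([12, Main Theorem II] with [13, Th. 1.1]). *From a Turing machine one can compute a test that has an almost perfect sequence if and only if the machine halts.*

The tests in [12] draw one of finitely many conditions at random. Taking the conjunction of those with positive probability gives the form above.

***Lemma 2.*** *For every $\Pi_2$ set $F\subset[0,1]^k$ there are a balanced test and a map $\rho:\mathcal P\to\{0,1\}^k$ with $\mathcal L(\rho)=\frac12F$.*

*Proof of Lemma 2)* The construction is in Appendix A. ■

A *query family* over a finite set $\Gamma$ consists of a field $\mathbb F$ of size $2^\ell$, an odd integer $D=2d+1$, a power of two $m$, and an injective map

$$q:[m]\times[m]\times\Gamma\to\mathbb F^{D-1}\times\{1\}.$$

Its values are called queries. A *slot system* has $N$ slots, each of type 1 or 2. Slot $s$ carries a random vector $A_s\in\mathbb F^D$ and a random query $Q_s$. The array $A=(A_s)$ is independent of $Q=(Q_s)$, but different slots may be arbitrarily dependent. Put $B_s=\langle Q_s,A_s\rangle$. If $Q_s=q(a,b,\cdot)$, define $V_s$ and $C_s$ as follows.

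- For type 1, $V_s=a$, and $C_s$ consists of coordinates $1,\dots,d$ of $A_s$.
- For type 2, $V_s=b$, and $C_s$ consists of coordinates $d+1,\dots,2d$ of $A_s$.

***Lemma 3.*** *Given $\Gamma$ and rationals $\Lambda>1$ and $D_0$, one can compute a query family with $D>D_0$ and the following properties.*

*(a) Every slot system satisfies*

$$H(A)\le D\,H(B|Q)+(D-1)\Lambda\,\big(N\log m-H(V)\big). \tag{2}$$

*(b) Suppose that a sequence of slot systems with $N\to\infty$ satisfies*

$$\begin{aligned}H(V)&=N\log m-o(N),& H(C)&=Nd\ell-o(N),\\ H(A|B,C,Q)&=o(N),& H(B|Q)&\le H(A)/D+o(N).\end{aligned} \tag{3}$$

*Then, for some $\gamma_N\to0$, all but $o(N)$ slots $s$ have a partner $u\ne s$ with $\Pr(Q_s\ne Q_u)\le\gamma_N$.*

*Proof of Lemma 3)* Part (a) is proved in Appendix B and part (b) in Appendix C. ■

## III. MAIN RESULTS

We first turn a test into a degraded IC, establish an outer bound for it, and identify the rates that meet the bound. The characterizations of sections and faces follow from this.

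***Theorem 1.*** *Let $K\ge2$, and let $\mu\in\mathbb Q_+^K$ satisfy $\mu_K>\mu_{K-1}>0$. Take a balanced test with $\mathcal P\ne\emptyset$ and a map $\lambda:\mathcal P\to\{0,\dots,L\}^K$ such that $\mu\cdot\lambda(P)$ equals a constant $c$. One can compute a rational degraded $K$-user IC and an integer vector $r=(0,\dots,0,r_{K-1},r_K)$ such that:*

1. *$r+\mathcal L(\lambda)\subset\mathcal C$.*
2. *Every $R\in\mathcal C$ satisfies $\mu\cdot R\le\mu\cdot r+c$. If equality holds, then $R\le r+z$ for some $z\in\mathcal L(\lambda)$.*
3. *Every $R\in\mathcal C$ satisfies $\sum_iR_i\le\sum_ir_i+\max_P\sum_i\lambda_i(P)$.*

*The channel is deterministic if $\lambda_K\equiv L$.*

*Proof of Theorem 1)* **The channel.** Let $\bar W$ be a ball about the identity $1$ of the free group, containing $W$ and $S$. A *tile* is a map $\xi:\bar W\to[2|W|+1]\times\{0,1\}$, which gives each word a color and a bit, subject to two conditions:

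- The set $P(\xi)$ of words in $W$ with the same color as $1$ belongs to $\mathcal P$.
- $\xi(w)=\xi(1)$ for every $w\in P(\xi)$.

Let $\beta$ denote the bit of $\xi(1)$.

Each channel use has a slot $(g,1)$ of type 1 and a slot $(g,2)$ of type 2 for every $g\in S$. Every user $i$ sends $U_i\in\{0,1\}^L$. User $K-1$ also sends a vector $A_s\in\mathbb F^D$ in each slot. User $K$ also sends a tile $\xi$, together with labels $a_s,b_s\in[m]$ and a symbol $M_s\in\mathbb F$ in each slot. With $w$ ranging over the words such that $w,wg\in\bar W$, the queries are

$$Q_{(g,1)}=q\big(a_{(g,1)},b_{(g,1)},(g,(\xi(w))_w)\big),\qquad Q_{(g,2)}=q\big(a_{(g,2)},b_{(g,2)},(g,(\xi(wg))_w)\big). \tag{4}$$

Put $\nu=\mu_K/\mu_{K-1}$. The query family is that of Lemma 3, with $D>\nu$ and $1<\Lambda<\nu/(\nu-1)$.

Let $\tilde U_i$ be $U_i$ with all but its first $\lambda_i(P(\xi))$ bits set to zero. Let the noise $Z\in\{0,1\}^L$ be zero in its first $\lambda_K(P(\xi))$ bits and uniform in the others. The outputs are

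$$\begin{aligned}Y_K&=(\beta,\;V,\;B+M,\;U_K\oplus Z),\\ Y_{K-1}&=(Y_K,\;X_K,\;C,\;\tilde U_{K-1}),\\ Y_i&=(Y_{i+1},\;\tilde U_i),\qquad i\le K-2.\end{aligned} \tag{5}$$

The channel is degraded. Set $r_{K-1}=D\ell|S|$ and $r_K=1+(2\log m+\ell)|S|$.

**Achievability.** Take an action on $[n]$ and identify its points with $n$ channel uses. The graph with edges $\{t,\sigma_wt\}$, for $w\in W$ and $\sigma_wt\ne t$, has degree at most $2|W|$. Fix a proper coloring of it with $2|W|+1$ colors.

User $K$ assigns a message bit to each point, and lets $\xi_t(w)$ be the color and bit of $\sigma_wt$. If $t$ passes, then $\xi_t$ is a tile with $P(\xi_t)=P(t)$. At failing points all users send fixed symbols.

Pair slot $(g,2)$ at time $t$ with slot $(g,1)$ at time $\sigma_gt$, whenever both times pass. In the two slots of a pair, user $K-1$ sends the same vector and user $K$ sends the same labels. By (4), the queries agree, and so do the values of $B$. User $K$ puts a message symbol $M$ in one slot and $0$ in the other.

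Receiver $K$ reads both labels from $V$ and recovers $M$ by subtraction. Receiver $K-1$ obtains $2d$ coordinates of the vector from $C$ and the last one from $B$. At each passing time, receiver $K$ also gets the bit $\beta$, and user $i$ has $\lambda_i(P(t))$ further clean bits. Applying this code along almost perfect sequences proves claim 1.

**Outer bound.** Take codes of length $n\to\infty$ for $R\in\mathcal C$. They define slot systems with $N=2|S|n$. From now on, symbols without indices denote whole blocks. Put $\bar\lambda=\frac1n\sum_t\mathbb E\lambda(P(\xi_t))$ and

$$\begin{aligned}e_1&=n+N\log m-H(\beta,V),\\ e_2&=Nd\ell-H(C|B,Q),\\ e_3&=D\,H(B|Q)+(D-1)\Lambda e_1-H(B,C|Q).\end{aligned}$$

Clearly $e_1,e_2\ge0$, and (2) gives $e_3\ge H(A|B,C,Q)\ge0$. The definitions imply

$$y:=H(B|Q)-\frac{N\ell}2=\frac{e_3-e_2}{D-1}-\Lambda e_1.$$

From (5) we have

$$H(Y_K)\le H(\beta,V)+N\ell+nL,\qquad H(Y_K|X_K)=H(B|Q)+n(L-\bar\lambda_K).$$

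Also $I(X_{K-1};Y_{K-1})\le H(B,C|Q)+n\bar\lambda_{K-1}$, and $I(X_i;Y_i)\le n\bar\lambda_i$ for $i\le K-2$. Fano's inequality therefore yields

$$\begin{aligned}nR_i&\le n\bar\lambda_i+o(n),\qquad i\le K-2,\\ nR_{K-1}&\le n(r_{K-1}+\bar\lambda_{K-1})+y-e_2+o(n),\\ nR_K&\le n(r_K+\bar\lambda_K)-y-e_1+o(n).\end{aligned} \tag{6}$$

Adding these proves claim 3. For the weighted sum, observe that

$$(y-e_2)-\nu(y+e_1)=-\big(\nu-(\nu-1)\Lambda\big)e_1-\frac{D-\nu}{D-1}e_2-\frac{\nu-1}{D-1}e_3. \tag{7}$$

All three coefficients on the right are negative. Hence $\mu\cdot R\le\mu\cdot r+c$.

**The case of equality.** By (7), equality forces $e_1,e_2,e_3=o(n)$. Thus $y=o(n)$ and (3) holds. By Lemma 3(b), almost every slot has a partner. The partner belongs to the same generator, because $g$ is part of the query.

Join two slots of the same type if their queries differ with probability at most $2\gamma_N$. Suppose that $N'$ slots are not isolated. Two-coloring a spanning forest gives a set of at most $N'/2$ of them that is adjacent to all the others. Fano's inequality then gives

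$$H(V)\le N\log m-\tfrac12N'(\log m-o(1)),$$

so $N'=o(n)$. After discarding $o(n)$ slots, partners therefore have opposite types, and the partner map on slots of type 2 is injective.

Extend this map, for each $g$, to a permutation $\sigma_g$ of $[n]$. These permutations depend on the code and not on the messages. By (4), whenever $w,wg\in\bar W$,

$$\sum_t\Pr\big(\xi_t(wg)\ne\xi_{\sigma_gt}(w)\big)=o(n).$$

Let $E_t$ be the event that $\xi_t(w)=\xi_{\sigma_wt}(1)$ for all $w\in W$. Induction on word length gives $\sum_t\Pr(E_t^c)=o(n)$. On $E_t$, comparing colors shows that $P(t)\subset P(\xi_t)$.

Let $E'_t$ be the event that $\beta_t=1$, while $\beta_{\sigma_wt}=0$ for every $w\in W$ that moves $t$. Each point lies in at most $|W|+1$ of the sets $\{t\}\cup\{\sigma_wt:w\in W\}$, and $H(\beta)=n-o(n)$. By Shearer's inequality, the divergences from uniform of the bits on these sets sum to $o(n)$. Pinsker's inequality gives $\Pr(E'_t)\ge2^{-|W|-2}$ for all but $o(n)$ times.

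Thus $E_t\cap E'_t$ has positive probability for almost every $t$. On this event, the second tile condition gives $P(\xi_t)\subset P(t)$. Hence $P(t)\in\mathcal P$, and the actions are almost perfect. Since the test is balanced, the inclusion $P(t)\subset P(\xi_t)$ is then an equality on all of $E_t$.

It follows that a subsequence of $\bar\lambda$ converges to some $z\in\mathcal L(\lambda)$. By (6), $R\le r+z$. ■

We now characterize sections. A set $F\subset\mathbb R_+^k$ is *downward closed* if $0\le z'\le z\in F$ implies $z'\in F$.

***Theorem 2.*** *For a nonempty $F\subset\mathbb R_+^k$, the following are equivalent.*

*(a) $F$ is a downward closed $\Pi_2$ set.*

*(b) $F=\{R':(R',r_1,r_2)\in\mathcal C\}$ for a deterministic degraded $(k+2)$-user IC and integers $r_1,r_2$.*

*(c) $F$ is a section, at rational rates, of the capacity region of a rational IC with any number of users.*

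*Proof of Theorem 2)* Assume (a), and choose an integer $L\ge1$ with $F\subset[0,L/2]^k$. Apply Lemma 2 to $2F/L$. Then apply Theorem 1 with $\lambda=(L\rho,L,L)$ and $\mu=(0,\dots,0,1,2)$. By claim 1, the section at $(r_{K-1}+L,r_K+L)$ contains $F$. Every point of the section attains equality in claim 2, so it lies below a point of $F$. This proves (b), which implies (c).

Assume (c). By the limiting expression [1],

$$h_{\mathcal C}(u)=\sup\ \frac1n\sum_i\max(u_i,0)\,I(X_i^n;Y_i^n), \tag{8}$$

where the supremum is over $n$ and independent inputs with rational laws. Hence $h_{\mathcal C}(u)$ is the supremum of a computable sequence of rationals, uniformly in rational $u$. For the section at $r$, the minimax theorem gives

$$h_F(u)=\inf_{v\text{ rational}}\big[h_{\mathcal C}(u,v)-v\cdot r\big],$$

which has the form (1). Sections are compact, convex and downward closed, so (a) holds. ■

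***Theorem 3.*** *Let $K\ge2$, and let $\mu$ be a positive rational vector with $\mu_K>\mu_{K-1}$. For a nonempty $F\subset\mu^\perp$, the following are equivalent.*

*(a) $F$ is a $\Pi_2$ set.*

*(b) An integer translate of $F$ is the $\mu$-face of a rational degraded $K$-user IC.*

*(c) Some translate of $F$ is the $\mu$-face of a rational $K$-user IC.*

*Moreover, let $K\ge3$ and let $F$ be a $\Pi_2$ set in $\{z:\sum_iz_i=0,\ z_K=0\}$. For some deterministic degraded $K$-user IC, the sum-rate optimal tuples with the largest $R_K$ form an integer translate of $F$.*

*Proof of Theorem 3)* Assume (a). Choose an integer basis $v_1,\dots,v_k$ of $\mu^\perp$, scaled so that

$$F=\Big\{\sum_j(2z_j-1)v_j:z\in F'\Big\}$$

for a $\Pi_2$ set $F'\subset[0,1]^k$. Apply Lemma 2 to $F'$ and put $\lambda=\lambda^0+\sum_j(4\rho_j-1)v_j$. Choose $L$ and the integer vector $\lambda^0$ so that every $\lambda_i$ is nonnegative with maximum $L$. Then $\mu\cdot\lambda$ is constant and $\mathcal L(\lambda)=\lambda^0+F$. Since all weights are positive, Theorem 1 shows that the $\mu$-face is exactly $r+\lambda^0+F$. This proves (b), which implies (c).

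By compactness, the $\mu$-face of any capacity region has support function

$$\inf_{i\ge1}\big[h_{\mathcal C}(u+i\mu)-i\,h_{\mathcal C}(\mu)\big]. \tag{9}$$

By (8), this has the form (1), since the subtracted supremum can be absorbed into the infimum. Orthogonal projection onto $\mu^\perp$ is a rational map. Thus (c) implies (a).

For the last statement, take $\mu=(1,\dots,1,2)$, and let the $v_j$ be a basis of the smaller subspace. Then $\lambda_K\equiv L$, so the channel is deterministic. Also $\sum_i\lambda_i$ is constant, so by claim 3 of Theorem 1 the $\mu$-face consists of sum-rate optimal tuples. As $\mu\cdot R=\sum_iR_i+R_K$, they are exactly those with the largest $R_K$. ■

We give two examples. Let $\mathrm{TOT}$ be the set of indices $e\ge1$ of machines that halt on every input. It is $\Pi^0_2$-complete, and so cannot be decided even with a halting oracle. Let $T_{ij}$ be the set of $e\le i$ whose machine halts within $j$ steps on all inputs up to $i$.

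By a *finite-letter formula* we mean a description by finitely many polynomial inequalities in the rates and in probabilities and entropies of variables on fixed finite alphabets. Real constants, Boolean operations, quantifiers over real variables, closures and convex hulls are allowed. The formula may be tailored to one channel.

***Corollary 1.*** *There is a rational degraded three-user IC whose capacity region has no finite-letter formula, and whose set of achievable rational rate triples is $\Pi^0_2$-complete.*

*Proof of Corollary 1)* Put $p_e=(1/e,1-1/e^2)$. Let $F$ be the closed convex hull of $(0,1)$ and $\{p_e:e\in\mathrm{TOT}\}$. Then (1) holds with

$$g(u,i,j)=\|u\|_1/i+\max\big(\{u_2\}\cup\{u\cdot p_e:e\in T_{ij}\}\big).$$

Map $F$ into $(1,1,2)^\perp$ by a rational linear isomorphism and apply Theorem 3. The points $p_e$ lie on a strictly concave curve, so $p_e\in F$ exactly when $e\in\mathrm{TOT}$. This proves $\Pi^0_2$-hardness. Achievability lies in $\Pi^0_2$ by the limiting expression.

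A finite-letter formula defines a set in the real exponential field, which is o-minimal [17]. The isolated extreme points of a face of such a set form a definable discrete set, and hence a finite one. Our face has infinitely many. ■

***Corollary 2.*** *For every rational $\nu>1$ there is a rational degraded two-user IC whose capacity region has an edge of slope $-1/\nu$ with an endpoint that cannot be computed even with a halting oracle. The support function of this one region is not computable.*

*Proof of Corollary 2)* Put

$$x=\sum_{e\in\mathrm{TOT}}4^{-e}=\inf_i\sup_j\Big(4^{-i}+\sum_{e\in T_{ij}}4^{-e}\Big).$$

Approximations to $x$ decide $\mathrm{TOT}$. Apply Theorem 3 with $\mu=(1,\nu)$ to the segment from $0$ to $(-\nu x,x)$. If $h_{\mathcal C}$ were computable, (9) would express $x$ as the infimum of a computable sequence. A halting oracle can compute such an infimum. ■

***Remark 1.*** The Csiszár–Körner argument stops exactly where every algorithm does. For fixed positive rational $\mu$, the value $h_{\mathcal C}(\mu)$ can be approximated to any accuracy from the description of a rational degraded IC if and only if $\mu_1\ge\dots\ge\mu_K$.

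To see this, write $X_{>i}=(X_{i+1},\dots,X_K)$. Degradedness shows that $\sum_{i\le k}I(X_i^n;Y_i^n|X_{>i}^n)$ equals

$$H(Y_k^n|X_{>k}^n)+\sum_{i<k}H(Y_i^n|Y_{i+1}^n,X_{>i}^n)-H(Y_1^n|X_{>0}^n)-\sum_{i<k}H(Y_{i+1}^n|Y_i^n).$$

The positive terms are subadditive over time and the negative terms are additive. For nonincreasing weights, sum over $k$ with coefficients $\mu_k-\mu_{k+1}$, where $\mu_{K+1}=0$. Together with successive decoding, this gives the weighted form of the formula in [7]:

$$h_{\mathcal C}(\mu)=\max_{\prod_iP_{X_i}}\sum_i\mu_iI(X_i;Y_i|X_{>i}).$$

If instead $\mu_j>\mu_{j-1}$, take the test of Lemma 1, balanced as in Appendix A. If $\mathcal P$ is empty, the machine does not halt. Otherwise apply Theorem 1 with $L=0$ to the first $j$ users, and make the others trivial. The outer bound is attained exactly when the machine halts. An approximation algorithm would therefore enumerate the non-halting machines, which is impossible.

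## CONCLUSION

Degradedness gives a single-letter sum-rate capacity. It places no restriction on the sections of the capacity region, or on the shapes of its faces in directions that favor the weakest receiver over its neighbor. For rational channels, Theorems 2 and 3 describe these sets exactly. The constructions use large finite alphabets and do not address Gaussian channels. They also leave open which sets occur as entire capacity regions.

## Appendix A

Proof of Lemma 2

**Normal forms.** We may describe a test by giving points labels from a finite set, and imposing rules on the labels of, and coincidences among, finitely many points $\sigma_wt$. To obtain a test as in Definition 2, add a generator $g_\alpha$ for each label $\alpha$. Require exactly one of these to fix each point, and let it name the label. Now $\sigma_wt=\sigma_{w'}t$ means that $w^{-1}w'$ fixes $t$, and $\sigma_wt$ has label $\alpha$ when $w^{-1}g_\alpha w$ fixes $t$.

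To balance a test, add a generator $\bar w$ for each $w\in W$, and require exactly one of $w,\bar w$ to fix each point. Both changes preserve the limits of averages along almost perfect sequences. In one direction, forget the new generators. In the other, take two copies of the action, and let each new generator fix or exchange twin points as needed.

Separately, the test of Lemma 1 can be taken to have three generators $a_1,a_2,a_3$. Let its original generators be $g_0,\dots,g_{b-1}$, with $b\ge3$. Interpret $g_i$ as $a_1^{-i}a_2a_1^i$, and call a point marked if $a_3$ fixes it. Require that one of $t,a_1t,\dots,a_1^{b-1}t$ be marked. Require also that each marked point pass the original test and have marked images under all $g_i$.

An original action on $\Omega$ gives one on $\Omega\times\mathbb Z_b$. Here $a_1$ shifts the layers, $a_2$ acts as $g_i$ on layer $i$, and $a_3$ fixes layer $0$ and cycles the others. Conversely, in an almost perfect sequence the marked points form an almost invariant set of density at least $1/b-o(1)$. The partial injections induced on it extend to permutations, which are almost perfect for the original test.

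**The machine.** A sequence of digits $\delta_j\in\{0,1\}^k$ represents $z=\sum_j2^{-j}\delta_j$. Fix a computable enumeration of the pairs $(u,i)$ in (1). Call a prefix $\pi$ of length $l$, with partial sum $z_\pi$, *accepted* if for each of the first $l$ pairs there is a $j$ with

$$g(u,i,j)>u\cdot z_\pi-(\|u\|_1+1)2^{-l}.$$

By (1), $z\in F$ if and only if all prefixes are accepted. Acceptance is a halting condition. So we can compute a three-generator test $\mathcal T_\pi$ that has an almost perfect sequence exactly when $\pi$ is accepted.

Write the passing condition of $\mathcal T_\pi$ in conjunctive normal form, and encode it as a string of instructions. A letter $a_i^{\pm1}$ multiplies a running word on the left. The symbols $+$ and $-$ stand for the literals "the running word fixes the point" and "it does not". A semicolon ends a clause.

Let $\mathsf M$ be a Turing machine with a one-sided tape whose $j$th cell holds $\delta_j$ on a read-only track. For $l=1,2,\dots$, it writes the instructions for $\mathcal T_{\delta_1\cdots\delta_l}$ on an otherwise blank track. It then visits cell 1 in a special state and continues.

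**The rules.** Points are now called cells. A label consists of two flags *first* and *last*, a *side* in $\{0,1\}$, a digit, a tape symbol, and two bits *active* and *satisfied*. The tape symbol includes the state of $\mathsf M$ if the head is present. The generators are $\mathsf r,\mathsf u_0,\mathsf u_1,a_1,a_2,a_3,\mathsf c$. The parent of a cell $x$ of side $i$ is $p(x)=\mathsf u_i^{-1}x$. The rules at $x$ are as follows.

1. $x$ is last if and only if $\mathsf rx$ is first.
2. $p(x)$ is not last. If $x$ is not last, $\mathsf u_ix$ has side $i$ for $i=0,1$.
3. $p(x)$ is first if and only if $x$ is. If $x$ is not last, $p(\mathsf rx)=\mathsf rp(x)$. If $x$ is last, so is $\mathsf rp(x)$.
4. $p(x)$ has the digit of $x$. A cell that is both first and last carries the initial configuration. The tape symbol of $p(x)$, and of $\mathsf rp(x)$ if $x$ is last, is the one obtained from $x$ and its tape neighbors by one step of $\mathsf M$.
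5. Each $a_i$ preserves the two flags and the digit, and commutes with $\mathsf r$ at cells that are not last.
6. A first cell is active exactly when it carries the special state. If $x$ is not last, $\mathsf rx$ inherits its active bit.
7. At an active first cell, $\mathsf cx=x$ and *satisfied* is $0$. At an active cell that is not last, $\mathsf c\,\mathsf rx=\mathsf r\,a\,\mathsf cx$, where $a$ is the letter written at $x$, or the identity if there is none.
8. Along active cells, *satisfied* records whether a literal since the last semicolon was true. A literal at $x$ is evaluated by checking whether $\mathsf cx=x$. At a semicolon this bit must be $1$.

Let $\rho$ be the digit at last cells and $0$ elsewhere.

A *row* of length $j$ is a sequence $x,\mathsf rx,\dots,\mathsf r^{j-1}x$ in which only the initial cell is first and only the final cell is last. Where the rules hold, $p$ maps it onto the first $j$ cells of a row of length $j+1$, its parent row.

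**Every point of $F/2$ occurs.** Expand $z\in F$ in digits. Form $M$ complete binary trees of rows, with $M2^{J-j}$ rows of length $j$ for $1\le j\le J$. Each such row carries $\delta_1,\dots,\delta_j$ and the configuration of $\mathsf M$ after $j-1$ steps.

On each active level, let the $a_i$ permute the rows by copies of an action that fails the written test on at most a fraction $1/J$ of points. This is possible if $M$ is a common multiple of the sizes of these actions. Define $\mathsf c$ and *satisfied* by rules 7 and 8. On other levels, the $a_i$ and $\mathsf c$ act trivially. Let $\mathsf r$ cycle each row, and extend the child maps $\mathsf u_i$ to permutations.

The top rows contain a fraction $O(J2^{-J})$ of the cells. So the failing fraction tends to zero as $J\to\infty$, and the average of $\rho$ tends to $z/2$.

**No other point occurs.** Take an almost perfect sequence with $n$ cells along which the average of $\rho$ converges. The following counts hold up to $o(n)$.

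By rule 2, $p$ is two-to-one onto the cells that are not last. So there are $n/2$ last cells, and by rule 1 there are $n/2$ first cells. By rule 3, $p$ maps the first cells two-to-one onto the cells that are first and not last. Hence there are $n/4$ rows of length 1.

A row has at most two children. For each fixed $j$, there are therefore at least $2^{-j-1}n$ rows of length $j$. Rows are disjoint and $\sum_jj2^{-j-1}=1$, so these lower bounds are asymptotically exact. In particular, almost every row of a fixed length $j\ge2$ has two children. By induction, almost every such row carries the configuration determined by its digits.

Pass to a subsequence along which the distribution of digits among rows of each length converges. The limits are consistent, and define a law on infinite digit sequences. The average of $\rho$ tends to $\frac12\mathbb Ez$ under this law.

Take a sequence in the support of the law, and a prefix $\pi$ of it. On this sequence, $\mathsf M$ presents $\mathcal T_\pi$ in the special state after some number $j-1$ of steps. At least a fixed positive multiple of $n$ rows carry exactly the digits $\delta_1,\dots,\delta_j$. By rule 5, the $a_i$ induce permutations of these rows, up to $o(n)$ changes. By rule 7, $\mathsf c$ acts at each cell as the running word. By rule 8, all but $o(n)$ of these rows pass $\mathcal T_\pi$. Thus $\pi$ is accepted.

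Hence $z\in F$ almost surely, and $\mathbb Ez\in F$ by convexity. ■

## Appendix B

Proof of Lemma 3(a)

**The query family.** Choose a rational $0<\epsilon<1/8$ with $(1+\epsilon)\big(\epsilon+\frac1{1-4\epsilon}\big)\le\Lambda$. Take an odd $D>\max(D_0,1+\epsilon^{-2})$ and a large prime $\ell$. Put $m=2^{\lfloor(1-2\epsilon)\ell\rfloor}$. Choose the $m^2|\Gamma|\le2^{2\ell}$ queries independently and uniformly from $\mathbb F^{D-1}\times\{1\}$. With probability tending to one as $\ell\to\infty$, they are distinct and satisfy:

- **(G1)** Every linear hyperplane contains at most $m2^{-\epsilon\ell}$ queries.
- **(G2)** Every subspace of codimension two contains at most $2^{\epsilon\ell}$ queries.
- **(G3)** For every additive bijection $\psi$ of $\mathbb F^D$, fewer than $3D^2\ell$ pairs of distinct queries satisfy $\psi(\ker q')=\ker q$.

For (G1) and (G2), a binomial variable with mean $\bar x$ exceeds $x>\bar x$ with probability at most $(\mathrm e\bar x/x)^x$. The means are at most $|\Gamma|m2^{-2\epsilon\ell}$ and $1$, and there are at most $2^{2D\ell}$ subspaces of each kind.

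If (G3) fails, some $\psi$ has $j=D^2\ell$ disjoint such pairs. There are at most $2^{\ell j}$ additive maps. So this has probability at most $2^{\ell j}2^{4\ell j}2^{-(D-1)\ell j}\to0$. All requirements on $\ell$ here and below are explicit, so a suitable family can be found by exhaustive search.

**One slot.** Let $A\in\mathbb F^D$ be independent of a query $Q$. Put

$$h_q=H(\langle q,A\rangle)-H(A)/D,\qquad \bar h=\mathbb Eh_Q.$$

Let $\eta_1$ and $\eta_2$ be the largest probabilities that $Q$ lies in a subspace of codimension one and two, respectively. Let $\tau$ be the least number such that the queries with $h_q\le\tau$ span $\mathbb F^D$. Completing linearly independent queries $q_1,\dots,q_j$ to a basis with such queries gives

$$H(\langle q_1,A\rangle,\dots,\langle q_j,A\rangle)\ge\frac jDH(A)-(D-j)\tau. \tag{10}$$

The cases $j=0,1$ give $\tau\ge0$ and $h_q\ge-(D-1)\tau$. The queries with $h_q<\tau$ lie in a hyperplane, so $\bar h\ge(1-D\eta_1)\tau$. Thus

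$$0\le\tau\le2\bar h\qquad\text{if }\eta_1\le\frac1{2D}. \tag{11}$$

Suppose instead that $\eta_1>1/(2D)$. The queries with $h_q<0$ lie in a hyperplane. Those with $h_q<-\ell/D$ lie in a subspace of codimension two. Indeed, if $D-1$ of them were independent, we would have $0<H(A)-\ell<\frac{D-1}D(H(A)-\ell)$. Finally, $-Dh_q\le(D-1)\ell$ always. Therefore

$$-D\bar h\le\ell\eta_1+(D-1)\ell\eta_2.$$

Put $e=\log m-H(V)$. If $V$ lies in a set of at most $x\le m$ values with probability at least $\eta$, then $e+1\ge\eta\log(m/x)$. For large $\ell$, (G1) and (G2) give

$$\epsilon\ell\eta_1\le e+1,\qquad(1-4\epsilon)\ell\eta_2\le e+1,\qquad e\ge1/\epsilon.$$

Hence $-D\bar h\le(D-1)\Lambda e$. By (11), this also holds when $\eta_1\le1/(2D)$.

**Many slots.** Order the slots and apply this inequality conditionally on the earlier vectors $A_{<s}$. Since $H(B|Q)\ge\sum_sH(B_s|A_{<s},Q_s)$ and $H(V)\le\sum_sH(V_s)$, summing gives (2). ■

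## Appendix C

Proof of Lemma 3(b)

Call a random query *flat* if each value has probability at most $2/m$. By (G1), (11) applies to it.

For large $\ell$, $D+1$ hyperplanes cannot cover $m/4$ queries. Any set of that size therefore contains a *frame*: a basis and two further queries with no zero coordinate in that basis. In suitable coordinates, the corresponding linear forms are multiples of

$$x_1,\ \dots,\ x_D,\quad\sum_ix_i,\quad\sum_ic_ix_i,$$

where the $c_i$ are nonzero and not all equal. Since $\ell$ is prime, some ratio $c_i/c_j$ generates $\mathbb F$ over $\mathbb F_2$.

**Claim 1.** *If $Q$ is flat and $\bar h=0$, then $A$ is constant or uniform.*

By (10) and (11), every $h_q\ge0$, so $h_q=0$ on the support of $Q$. Take a frame in this support. Any $D$ linearly independent forms from it are independent random variables, because their entropies add up to $H(A)$.

Let $U_i$ be the additive group generated by differences of values of $x_i$. The sum $\sum_ix_i$ is independent of $(x_i)_{i\ne j}$. Hence the law of $x_j$ is invariant under $U_i$ for $i\ne j$. It follows that all $U_i$ equal one group $U$, and each $x_j$ is uniform on a coset of $U$. The last form similarly gives $c_iU=c_jU$. So $U$ is $\{0\}$ or $\mathbb F$, which proves the claim.

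**Claim 2.** *Let $(A,A')$ be independent of a pair of queries $(Q,Q')$, with $Q$ flat. Put $B=\langle Q,A\rangle$, $B'=\langle Q',A'\rangle$ and*

$$\Phi=\Big[H(B|Q)-\frac{H(A)}D\Big]+\Big[H(B|B',Q,Q')-\frac{H(A|A')}D\Big].$$

*Then $\Phi\ge0$. If $\Phi=0$ and $I(A;A')>0$, then $Q=Q'$ almost surely.*

Both brackets are nonnegative by (11), since $H(B|B',Q,Q')\ge H(B|A',Q)$. Suppose that both vanish and $I(A;A')>0$. By Claim 1, $A$ is uniform, and its law given each value of $A'$ is uniform or a point mass. Some point mass occurs. The point masses must average to the uniform law, so all $|\mathbb F|^D$ of them occur. Hence $A=\psi(A')$ for a bijection $\psi$, and $H(B|B',Q,Q')=0$.

For each $(q,q')$ in the support, $\langle q,\psi(x)\rangle$ is thus a bijective function of $\langle q',x\rangle$. For a uniform vector, linear and stochastic independence of forms coincide. So the first $D+1$ members of a frame among the $q$ correspond to a basis and a form with no zero coordinate in it. In the two resulting coordinate systems, $\psi(x)=(\phi_i(x_i))_i$, and $\sum_i\phi_i(x_i)$ depends only on $\sum_ix_i$. Therefore $\psi_0=\psi-\psi(0)$ is additive. It maps $\ker q'$ onto $\ker q$ for every supported pair.

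By (G3), at least $m/2-3D^2\ell\ge m/4$ supported pairs have $q'=q$. So $\psi_0$ preserves all the kernels of some frame. The first $D+1$ of these force $\psi_0(x)=(\phi(x_i))_i$ for a single additive $\phi$. The last forces $\phi$ to commute with multiplication by every $c_i/c_j$. Hence $\psi_0$ is a scalar multiplication, and $q=q'$ for every supported pair. This proves the claim.

Now assume (3). All but $o(N)$ slots have $V_s$ close to uniform, and hence $Q_s$ flat. Delete the other slots, which preserves (3).

**Step 1: local defects.** Put $\theta=H(B|Q)-H(A)/D$. For a set $T$ of slots with $s\notin T$, define

$$\Delta_s(T)=H(B_s|B_T,Q)-\frac{H(A_s|A_T)}D.$$

This is at least the average of $\bar h$ for slot $s$ given $A_T$, so it is nonnegative. For every ordering of the slots, the values of $\Delta_s$ at the predecessors of $s$ sum to $\theta$. Thus $0\le\theta=o(N)$.

Let $\mathbb E_p$ and $\Pr_p$ refer to a set $T$ that contains each slot other than $s$ independently with probability $p$. Ordering the slots by independent uniform times gives

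$$\sum_s\int_0^1\mathbb E_p\Delta_s(T)\,dp=\theta. \tag{12}$$

**Step 2: agreement sets nearly split $A$.** Put $\kappa(G)=I(A_G;A_{G^c})$. Let $\mathbf q,\mathbf q'$ be fixed query arrays that agree exactly on $G$, and let $B(\mathbf q)$ denote the answers to $\mathbf q$. Submodularity gives

$$H(B(\mathbf q))+H(B(\mathbf q'))\ge H(B(\mathbf q),B(\mathbf q'))+H(B_G(\mathbf q)).$$

Distinct queries are linearly independent. Apply (10) and (11) slot by slot, conditionally on the earlier vectors. Use an order with $G^c$ first for the first term, and one with $G$ first for the second. The right side is then at least

$$\frac{2H(A_{G^c})+H(A_G|A_{G^c})+H(A_G)}D-4D\theta=\frac{2H(A)+\kappa(G)}D-4D\theta.$$

Consequently, the agreement set $G$ of any coupling of two copies of $Q$ satisfies

$$\mathbb E\kappa(G)\le D(2+4D)\theta=o(N). \tag{13}$$

Fix $0<\delta<1/4$. Define the nonincreasing function $f_s(T)=H(C_s|A_T)/(d\ell)\in[0,1]$.

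**Step 3: $f_s$ is sometimes large.** Let $T_1$ contain each slot independently with probability $\delta$. Draw two copies of $Q$ that agree on $T_1$ and are conditionally independent given $(T_1,Q_{T_1})$. Let $G_1\supset T_1$ be their agreement set. There are at most $2^{2\ell}$ queries, so

$$\sum_s\big[\log m-H(V_s|T_1,Q_{T_1})\big]\le2\ell\delta N+o(N).$$

Outside $16\ell\delta N+o(N)$ slots, the summand is at most $1/8$. For these slots, Pinsker's inequality bounds the probability that the two copies of $V_s$ agree by $1/m+1/4$. Thus $\Pr(s\in G_1)\le1/2$.

Take $j$ independent repetitions, where $(1-\delta)^j\le\delta/2$. Let $T$ and $G$ be the unions of the $T_i$ and of the $G_i$. Then $\Pr(s\notin G)\ge2^{-j}$ for these slots. Since $\kappa$ is nonnegative and submodular, (13) gives $\mathbb E\kappa(G)=o(N)$. For each realization of $G$,

$$\sum_{s\notin G}\big[d\ell-H(C_s|A_G)\big]\le Nd\ell-H(C)+\kappa(G).$$

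As $T\subset G$, it follows that $\sum_s\Pr(s\notin G,\ f_s(T)<2/3)=o(N)$. The set $T$ has density at least $1-\delta/2$. By monotonicity, outside $16\ell\delta N+o(N)$ slots,

$$\Pr\nolimits_p(f_s\ge2/3)\ge2^{-j-1}\qquad\text{for }p\le1-\delta/2. \tag{14}$$

**Step 4: $f_s$ is usually small.** For every set $T$ of slots, the chain rule gives

$$\sum_{s\in T}H(A_s|A_{T\setminus s},B_s,C_s,Q)\le H(A_T|B_T,C_T,Q)\le H(A|B,C,Q)+D\ell|T^c|. \tag{15}$$

For one slot with a flat query and $\bar h=0$, Claim 1 shows that $H(C)=H(A|B,C,Q)$. By compactness, for every $\gamma>0$ there is an $M_\gamma$ such that $H(C)\le H(A|B,C,Q)+\gamma+M_\gamma\bar h$ for all one-slot laws with a flat query.

Apply this given $A_T$, average over $p\in[1-2\delta,1-\delta]$, and use (12) and (15). Since $\gamma$ is arbitrary and $D\le3d$, we obtain $\sum_s\mathbb E_{1-\delta}f_s\le12\delta N+o(N)$. By Markov's inequality, outside $72\delta N+o(N)$ slots,

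$$\Pr\nolimits_p(f_s\le1/3)\ge1/2\qquad\text{for }p\ge1-\delta. \tag{16}$$

**Step 5: an influential slot is a partner.** We use Talagrand's inequality [18, Th. 1.5]. For a function $f$ of independent Bernoulli$(p)$ bits, let $\nabla_uf$ be $f$ minus its average over bit $u$. Then, for an absolute constant $c_0$,

$$\operatorname{Var}f\le c_0\ln\frac2{p(1-p)}\sum_u\frac{\|\nabla_uf\|_2^2}{\ln\big(\mathrm e\|\nabla_uf\|_2/\|\nabla_uf\|_1\big)}.$$

Suppose that $0\le f\le1$, and put $x=\|\nabla_uf\|_1$. The $u$th term is at most $x\max\{\sqrt x,\,1/\ln(\mathrm ex^{-1/4})\}$, as one sees by comparing $\|\nabla_uf\|_2^2$ with $x^{3/2}$. The second factor tends to zero with $x$. So, for $p$ bounded away from $0$ and $1$, a lower bound on the variance and an upper bound on the total influence give a positive lower bound on the largest influence.

Consider a slot $s$ that satisfies (14) and (16), and whose term in (12) is at most $\sqrt{\theta/N}$. The last condition excludes $o(N)$ slots. The influence of $u$ is $\mathbb E[f_s(T)-f_s(T\cup u)]$, where $T$ is a $p$-random set avoiding $s$ and $u$. The influences sum to $-\frac d{dp}\mathbb E_pf_s$, whose integral is at most $1$.

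Hence some $p\in[1-\delta,1-\delta/2]$ has total influence at most $8/\delta$ and $\mathbb E_p\Delta_s\le(8/\delta)\sqrt{\theta/N}$. By (14) and (16), $\operatorname{Var}_pf_s\ge2^{-j}/36$. So some slot $u$ has influence at least $2\gamma$, where $\gamma>0$ depends only on $\delta$.

With probability at least $\gamma$, we have $f_s(T)-f_s(T\cup u)\ge\gamma$. Also $\mathbb E[\Delta_s(T)+\Delta_s(T\cup u)]\le(2/\delta)\mathbb E_p\Delta_s$. We can therefore fix $T$ such that, uniformly in $s$,

$$I(A_s;A_u|A_T)\ge\gamma,\qquad\Delta_s(T)+\Delta_s(T\cup u)=o(1). \tag{17}$$

Apply Claim 2 to slots $s$ and $u$, given each value of $A_T$. This conditioning leaves the law of $(Q_s,Q_u)$ unchanged. The average of $\Phi$ is at most $\Delta_s(T)+\Delta_s(T\cup u)$. With probability at least $\gamma/(2D\ell)$, the conditional law has $I(A_s;A_u)\ge\gamma/2$.

Fix $\gamma'>0$. By Claim 2 and compactness, $\Phi$ has a positive minimum over laws with $I(A;A')\ge\gamma/2$ and $\Pr(Q\ne Q')\ge\gamma'$. So (17) forces $\Pr(Q_s\ne Q_u)<\gamma'$ for large $N$.

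At most $(16\ell+72)\delta N+o(N)$ slots were excluded. Since $\delta$ and $\gamma'$ are arbitrary, a diagonal choice gives $\gamma_N\to0$ with $o(N)$ exceptional slots. ■

## REFERENCES

[1] R. Ahlswede, "Multi-way communication channels," *Proc. 2nd Int. Symp. Inf. Theory*, 1971.

[2] R. Benzel, "The capacity region of a class of discrete additive degraded interference channels," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] N. Liu and S. Ulukus, "The capacity region of a class of discrete degraded interference channels," arXiv:cs/0610037.

[4] C. Nair, L. Xia and M. Yazdanpanah, "Sub-optimality of the Han–Kobayashi achievable region for interference channels," arXiv:1502.02589.

[5] J. Jose and S. Vishwanath, "Sum capacity of K user Gaussian degraded interference channels," arXiv:1004.2104.

[6] R. K. Farsani, "Fundamental limits of communications in interference networks, Part II: Information flow in degraded networks," arXiv:1207.3027.

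[7] R. K. Farsani and A. K. Khandani, "Novel techniques to derive capacity results for multi-user interference channels," arXiv:1702.05846.

[8] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[9] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[10] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[11] R. Berger, "The undecidability of the domino problem," *Mem. Amer. Math. Soc.*, no. 66, 1966.

[12] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[13] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[14] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, vol. 171, 2010.

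[15] E. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.

[16] S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. Şaşoğlu and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[17] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[18] M. Talagrand, "On Russo's approximate zero-one law," *Ann. Probab.*, vol. 22, 1994.
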